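# The Strategic Content of Ambiguous Belief Hierarchies in Games with Private Lotteries

Claude

*Autonomous unpublished manuscript*

## Abstract

Two Bayesian types can be told apart by some game exactly when their belief hierarchies differ. We determine what replaces this principle under ambiguity. Our games have finitely many actions and external factors, arbitrary utility payoffs, and objective lotteries whose outcomes players see privately before acting. The answer depends on whether mixed strategies can serve as hedges. When they cannot, types with monotone translation-invariant preferences are distinguishable exactly when their preference hierarchies differ. When they can, this fails even for maxmin types. For these types, games reveal at each order exactly the probability that a random set of priors meets each convex set. On finite type spaces, the elicitable statistics are then generated by the continuous valuations of convex geometry, and choices between one bet and a safe action reveal as much as any game does. In particular, a type with ambiguous beliefs can match one fixed Bayesian type in an equilibrium of every game. The characterizations hold for iterated approximate best responses on arbitrary measurable type spaces, and for exact equilibria on countable ones under a continuity condition. On finite type spaces, we also treat all continuous preferences that favor sure gains, assuming quasi-concavity when hedging is allowed.

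## 1 Introduction

### 1.1 Motivation

Yang [28] studied games in which each type of a player has its own ambiguity attitude toward external factors and opponents' types. He distinguished two equilibrium notions. In an *action-based* equilibrium, every action that is used must be optimal by itself. In a *distribution-based* equilibrium, a player commits to an optimal lottery over actions, and may use it to hedge. He also observed that his model lets players be ambiguous about one another's ambiguity attitudes.

This raises a basic question. Which features of such a type can affect behavior? For Bayesian players, the answer is the belief hierarchy of Mertens and Zamir [24]; see Dekel, Fudenberg, and Morris [9, 10]. Under ambiguity, the natural candidate is the preference hierarchy of Epstein and Wang [12]. We show that the answer depends on which of the two equilibrium notions is used.

Consider a maxmin player whose probability for an event lies in an interval. Compare two populations, each made up of two equally likely types:

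$$
\mu:\ [0,\tfrac12]\ \text{ or }\ [\tfrac12,1],\qquad\qquad \nu:\ [0,1]\ \text{ or }\ \{\tfrac12\}. \tag{1}
$$

Offer a unit bet on the event, a unit bet against it, and a sure payoff of $1/4$. Without hedging, half of $\nu$ and none of $\mu$ take the sure payoff. With hedging, type $[0,1]$ mixes the two bets, and this test fails.

In fact every test fails, although the populations have no type in common. An opponent who believes in $\mu$ then cannot be told from one who believes in $\nu$, or from one who is ambiguous between them. The loss of information thus travels up the hierarchy. We identify exactly what survives.

### 1.2 Main Contributions

We fix a type space and let the game vary. Games have finitely many actions, and an objective lottery may privately tell each player which actions are available to him. Utilities may depend on the external factor but not directly on types.

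First, we give preference hierarchies a strategic foundation. For monotone translation-invariant preferences, they are exactly what action-based play reveals. This covers alarmist (maxmin), enterprising (maxmax), Choquet, and variational types.

Second, we find the coarser hierarchy revealed by distribution-based play. For two alarmists with finite type spaces and closed convex prior sets, it has the following description.

- All populations of a player are equivalent at order $0$.
- Two priors are equivalent at order $k$ when they give the same law to the external factor and, conditional on it, give $k$-equivalent populations of opponents.
- Two populations are equivalent at order $k+1$ when, for every prior $\rho$, they contain the same fraction of types whose set includes a prior $k$-equivalent to $\rho$.

Two types behave alike in some equilibrium of every game if and only if they are equivalent at all orders. On general type spaces, meeting a convex set takes the place of containing a prior.

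Third, we determine how complicated a revealing game must be. For alarmists on finite type spaces, two actions per decision suffice under distribution-based play. Under action-based play no fixed number suffices, and the private lotteries cannot be dropped.

### 1.3 Outline of Results

Section 2 discusses earlier work, and Section 3 gives the formulation. Section 4 characterizes what games reveal on arbitrary measurable type spaces under translation-invariant preferences, assumed concave in the distribution-based case; see Theorems 1 and 2.

Section 5 makes the distribution-based answer explicit for alarmists; see Theorems 3 and 4. It also removes translation invariance on finite type spaces; see Theorem 5. Section 6 compares the two notions, Section 7 treats auctions and implementation, and Section 8 concludes. Proofs are in the appendices.

## 2 Literature Survey

The closest work is Bergemann, Morris, and Takahashi [7]. Building on Abreu and Matsushima [1] and on [9, 10], they showed that expected-utility types are strategically distinguishable exactly when their hierarchies of interdependent preferences differ. We take from this literature the question, the notion of indistinguishability, and the idea of eliciting a hierarchy through bets on lower-order reports. Their games can pay for one randomly chosen report, since under expected utility the reports do not interact. Under ambiguity they do.

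Hierarchies beyond expected utility were constructed by Epstein and Wang [12], Ahn [2], Di Tillio [11], and Ganguli, Heifetz, and Lee [13]. We know of no earlier characterization of which such hierarchies games can distinguish. The two equilibrium notions go back to Crawford [8] and Kajii and Ui [17]. Azrieli and Teper [3] tied the existence of distribution-based equilibria to quasi-concavity.

That randomization can hedge ambiguity was observed by Raiffa [25]. Bade [4] and Baillon, Halevy, and Li [5] showed how it undermines random incentive schemes. Kuzmics [18] showed that a hedging agent's choice can be rationalized by a Bayesian prior. That prior varies with the decision problem, whereas our equivalences hold across all games at once.

For a single decision maker, Lu [20] identified distributions of ambiguity attitudes from random choice when lotteries over acts are evaluated linearly. Lin [19] gave examples of non-identification for random non-expected utility. He also noted that equal laws of lower contour sets give equal random choice, an observation that reappears in Theorem 5(a).

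Our main tools are the elicitation procedure of Becker, DeGroot, and Marschak [6], the surplus-gradient formula of discrete choice [22], and Hadwiger's [16] construction of the Euler characteristic.

## 3 General Formulation

### 3.1 Game Primitives

Let $N$ be a finite set of at least two players and $\Theta$ a finite set of external factors. Player $n$ has a measurable space $T_n$ of types. An *act* of player $n$ is a bounded measurable real function on $\Theta\times T_{-n}$. It records expected utility state by state, as in [3]. All function spaces carry the supremum norm.

Each type $t\in T_n$ ranks acts by a satisfaction function $s_t$. We maintain the following throughout.

**Assumption 1.** *For every act $f$, the map $t\mapsto s_t(f)$ is measurable, and $s_t(f+c)>s_t(f)$ for every constant $c>0$. On bounded sets of acts, $s_t$ is uniformly continuous, uniformly in $t$.*

A type is *monetary* when $s_t$ is monotone, $s_t(0)=0$, and $s_t(f+c)=s_t(f)+c$ for all constants $c$. Such an $s_t$ is 1-Lipschitz. A monetary type with concave $s_t$ is *variational* [21]. A special case is the *alarmist* type of [14, 28]:

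$$
s_t(f)=\inf_{\rho\in P_t}\int f\,d\rho ,
$$

where $P_t$ is a nonempty set of priors on $\Theta\times T_{-n}$.

The type space is *discrete* when every $T_n$ is countable, with all subsets measurable, and every $s_t$ is continuous under bounded pointwise convergence. Finite type spaces are discrete. Types from different spaces can be compared in the disjoint union of those spaces.

A *game* gives player $n$ a finite action set $A_n$, partitioned into blocks $A_{n,z}$ with *labels* $z\in Z_n$. An objective device draws the players' labels uniformly and independently. Each player sees his own label and chooses from its block. His utility is an arbitrary real function of the action profile and $\theta$. We write $u_n$ for this utility multiplied by $\prod_{m\ne n}|Z_m|^{-1}$, the probability of a profile of opponents' labels.

A strategy consists of nonnegative measurable functions $\delta_n(a|\cdot)$ on $T_n$, called its *coordinates*, that sum to one over each block. Against a profile $\delta$, action $a\in A_n$ yields the act

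$$
F^\delta_a(\theta,t_{-n})=\sum_{a_{-n}}u_n(a,a_{-n},\theta)\prod_{m\ne n}\delta_m(a_m|t_m). \tag{2}
$$

### 3.2 Equilibrium Definitions

A *menu* is a nonempty finite family $M=(f_a)_{a\in A}$ of acts. For a lottery $\sigma$ on $A$, put

$$
J^{\mathrm a}_t(\sigma,M)=\sum_a\sigma_a s_t(f_a),\qquad
J^{\mathrm d}_t(\sigma,M)=s_t\Big(\sum_a\sigma_af_a\Big).
$$

For $\mathrm x\in\{\mathrm a,\mathrm d\}$, the *value* of the menu is $v^{\mathrm x}_M(t)=\max_\sigma J^{\mathrm x}_t(\sigma,M)$. A lottery is *$\eta$-optimal* for $t$ when it comes within $\eta$ of this value.

A profile $\delta'$ is an *$\eta$-response* to $\delta$ when every type of every player $n$, at every label $z$, uses an $\eta$-optimal lottery for the menu $(F^\delta_a)_{a\in A_{n,z}}$. An *$\mathrm x$-equilibrium* is a $0$-response to itself. These are the action- and distribution-based equilibria of [28].

Equilibria may fail to exist on uncountable type spaces, so we also use iterated responses. Let $\mathcal R^{\mathrm x}_0(\eta)$ contain all profiles, and let $\mathcal R^{\mathrm x}_{k+1}(\eta)$ contain the $\eta$-responses to members of $\mathcal R^{\mathrm x}_k(\eta)$. These sets shrink as $k$ rises or $\eta$ falls. Each contains all $\mathrm x$-equilibria.

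### 3.3 Strategic Content

A *population* of player $n$ is a probability measure $\mu$ on $T_n$. A single type is a special case. The population's behavior is the vector $\delta_n(\mu)=\int\delta_n(\cdot|t)\,\mu(dt)\in\mathbb R^{A_n}$. Two populations *agree* on a set of functions when they give each member the same integral.

Fix $\mathrm x$. In the following definitions, $\eta$ is positive and a *score* is a vector $h\in\mathbb R^{A_n}$.

- Populations $\mu,\nu$ are *indistinguishable* when, for every game, $k$, and $\eta$, some $\delta\in\mathcal R^{\mathrm x}_k(\eta)$ has $\delta_n(\mu)=\delta_n(\nu)$.
- They are *separated* when there are a game, a score $h$, and $k,\eta$ such that $h\cdot\delta_n(\mu)\ge1$ and $h\cdot\delta_n(\nu)\le0$ for all $\delta\in\mathcal R^{\mathrm x}_k(\eta)$.
- A bounded measurable function $v$ on $T_n$ is *elicitable* when, for every $\varepsilon>0$, there are a game, a score $h$, and $k,\eta$ such that $\sup_t|h\cdot\delta_n(t)-v(t)|\le\varepsilon$ for all $\delta\in\mathcal R^{\mathrm x}_k(\eta)$.

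We call function spaces $(V_n)_{n\in N}$ the *strategic content* for $\mathrm x$ when all three of the following hold.

**(C1)** $V_n$ is exactly the set of elicitable functions on $T_n$.

**(C2)** Populations that agree on $V_n$ are indistinguishable. All other pairs are separated.

**(C3)** If the type space is discrete, every game has an $\mathrm x$-equilibrium in which $\delta_n(\mu)=\delta_n(\nu)$ for all $n$ and all $\mu,\nu$ that agree on $V_n$.

On a discrete type space, it follows that two populations agree on $V_n$ if and only if they behave alike in some equilibrium of every game. For single types, this is the criterion of [7]. On a finite type space, (C3) says that every game has an equilibrium whose coordinates lie in the spaces $V_n$.

## 4 Characterization of Strategic Content

### 4.1 Languages and Hierarchies

A *language* $Q$ assigns a set $Q_n(W)$ of bounded measurable functions on $T_n$ to each linear space $W$ of player $n$'s acts that contains the constants. It lists what may be said about a type's ranking of $W$.

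A language generates a hierarchy. Let $V^0_n$ be the constants, and put

$$
\begin{aligned}
W^k_n&=\operatorname{span}\Big\{g(\theta)\prod_{m\ne n}v_m(t_m):\ g\in\mathbb R^\Theta,\ v_m\in V^k_m\Big\},\\
V^{k+1}_n&=\overline{\operatorname{span}}\,\big(V^k_n\cup Q_n(W^k_n)\big).
\end{aligned} \tag{3}
$$

The *generated spaces* are $V_n=\overline{\bigcup_kV^k_n}$. We also write $W_n=\bigcup_kW^k_n$. Formula (3) multiplies statements about different players, but it does not multiply two statements about the same player.

Call a function $q$ on $T_n$ *testable in $W$* when, for every $\varepsilon>0$, there are menus $M^1,\dots,M^L$ in $W$, vectors $h^1,\dots,h^L$, and $\eta>0$ such that

$$
\Big|\sum_l h^l\cdot\sigma^l-q(t)\Big|\le\varepsilon
$$

for every $t$ and all lotteries $\sigma^l$ that are $\eta$-optimal for $t$ in $M^l$. Testable functions form a closed linear space containing the constants.

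**Proposition 1.** *Fix $\mathrm x$, and suppose all $s_t$ are quasi-concave if $\mathrm x=\mathrm d$. A language generates the strategic content for $\mathrm x$ if it has the following properties for every $n$ and $W$.*

*(T) Every member of $Q_n(W)$ is testable in $W$.*

*(S) For every menu in $W$ and every $\eta>0$, there is a selection $t\mapsto\sigma(t)$ of $\eta$-optimal lotteries whose coordinates lie in $\overline{\operatorname{span}}(\{1\}\cup Q_n(W))$.*

For monetary types, tests come from offering a varying sure payoff.

**Lemma 1.** *Let types be monetary, let $M$ be a menu in $W$, and let $b<b'$ be constants. Then $v^{\mathrm x}_{M\cup\{b'\}}-v^{\mathrm x}_{M\cup\{b\}}$ is testable with menus of the form $(M-c)\cup\{0\}$. In particular, $v^{\mathrm x}_M$ is testable in $W$.*

### 4.2 The Action-based Version

The *preference language* consists of the functions

$$
t\mapsto\phi\big(s_t(f_1),\dots,s_t(f_r)\big),\qquad f_1,\dots,f_r\in W,\quad \phi\text{ continuous}.
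$$

Two types agree on its space $V^1_n$ when they rank acts on $\Theta$ alike. They agree on $V^{k+1}_n$ when they rank alike all acts that depend continuously on $\theta$ and on opponents' certainty equivalents up to order $k$. Agreement on $V_n$ is therefore equality of *preference hierarchies*, in the manner of [12], taken over continuous acts. For populations, it is equality of the distributions of these hierarchies.

**Theorem 1.** *On any space of monetary types, the preference language generates the action-based strategic content. Thus two types are separated if and only if their preference hierarchies differ.*

### 4.3 The Distribution-based Version

The *value language* consists of the functions $v^{\mathrm d}_M$ for menus $M$ in $W$. They are measurable, since the maximum equals a supremum over rational lotteries.

**Theorem 2.** *On any space of variational types, the value language generates the distribution-based strategic content.*

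From now on, $V^{\mathrm a}_n$ and $V^{\mathrm d}_n$ denote the two strategic contents. We write $W^{\mathrm d}_n$ for the space $W_n$ generated by the value language.

## 5 Special Cases

### 5.1 The Alarmists' Version

For an alarmist type $t$ and acts $f=(f_1,\dots,f_r)$, let

$$
K_t(f)=\overline{\operatorname{conv}}\Big\{\Big(\int f_1\,d\rho,\dots,\int f_r\,d\rho\Big):\rho\in P_t\Big\}\subset\mathbb R^r .
$$

This compact convex set is the type's prior set as seen through $f$. A population makes it a random set. The numbers $s_t(\sum_jc_jf_j)$ determine its support function. So by Theorem 1, action-based play reveals its entire law at every order.

Distribution-based play reveals less. The reason is the following form of the additivity of the Euler characteristic [16].

**Lemma 2.** *Let $K_1,K_2,\dots$ be compact convex subsets of $\mathbb R^r$, possibly empty. Suppose $\sum_i|w_i|<\infty$ and $\sum_iw_i\mathbf 1_{K_i}=0$ everywhere. Then $\sum_iw_i\mathbf 1[K_i\cap C\ne\emptyset]=0$ for every closed convex set $C$.*

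**Theorem 3.** *On any space of alarmist types, the following are equivalent for populations $\mu,\nu$ of player $n$.*

*(a) They are indistinguishable under distribution-based play.*

*(b) For every finite tuple $f$ from $W^{\mathrm d}_n$ and every closed convex set $C$,*

$$
\mu\{t:K_t(f)\cap C\ne\emptyset\}=\nu\{t:K_t(f)\cap C\ne\emptyset\}.
$$

*If both populations are countable mixtures of single types, each of the following is also equivalent to (a).*

*(c) The equality in (b) holds whenever $C$ is a single point.*

*(d) For every single act $f\in W^{\mathrm d}_n$, the law of $s_t(f)$ is the same under $\mu$ and $\nu$.*

For countable populations the contrast is thus simple. Action-based play reveals the joint laws of certainty equivalents, while distribution-based play reveals their one-dimensional marginals. The equivalence of (c) and (d) is akin to Schapira's [27] inversion formula for the Euler characteristic.

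Countability matters. For example, a population of Bayesians with an atomless law of beliefs gives probability zero to containing any given prior.

### 5.2 Alarmists with Finitely Many Types

A real function $\phi$ on the nonempty compact convex subsets of $\mathbb R^r$ is a *valuation* when

$$
\phi(K)+\phi(L)=\phi(K\cup L)+\phi(K\cap L)\qquad\text{whenever }K\cup L\text{ is convex}.
$$

Continuity refers to the Hausdorff metric. Widths and volume are continuous valuations. Squared width is not.

An *entry game* has two actions in every block, one of which always pays zero. For alarmists, $J^{\mathrm a}=J^{\mathrm d}$ in such a game, so the two equilibrium notions coincide there.

**Theorem 4.** *On a finite space of alarmist types, each of the following languages generates the same spaces $V^k_n$ as the value language, and hence generates $V^{\mathrm d}_n$:*

*(a) $t\mapsto\mathbf 1[y\in K_t(f)]$, for tuples $f$ from $W$ and points $y$;*

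*(b) $t\mapsto\phi(K_t(f))$, for tuples $f$ from $W$ and continuous valuations $\phi$;*

*(c) $t\mapsto\max\{s_t(f),0\}$, for acts $f\in W$.*

*Moreover, populations separated by some game under distribution-based play are separated by an entry game.*

By Lemma 2, it is enough in (a) to let $f$ be a basis of $W$. This gives the recursive description in Section 1.2.

### 5.3 General Satisfaction Functions with Finitely Many Types

On a finite type space, we can dispense with translation invariance. Define

$$
q_{f,G}(t)=\mathbf 1\big[s_t(f)\ge s_t(g)\text{ for all }g\in G\big].
$$

**Theorem 5.** *Consider a finite type space satisfying Assumption 1.*

*(a) The functions $q_{f,G}$, with $G\subset W$ finite and $f\in G$, form a language that generates the action-based strategic content.*

*(b) If all $s_t$ are quasi-concave, the functions $q_{f,H}$, with $H$ a closed half-space of $W$ and $f$ on its boundary, form a language that generates the distribution-based strategic content.*

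The normal to a half-space on which $f$ is optimal is a subjective belief at $f$ in the sense of Rigotti, Shannon, and Strzalecki [26]. Part (b) says that hedging leaves observable only the fraction of types who hold a given belief at a given act.

## 6 Relations between Equilibrium Versions

### 6.1 Hedging Hides Information

Under ambiguity aversion, the two sets of equilibria need not be nested. The two strategic contents are.

**Proposition 2.** *Under the hypotheses of Theorem 2 or Theorem 5(b), we have $V^{\mathrm d}_n\subseteq V^{\mathrm a}_n$.*

The inclusion can be strict in a strong sense.

**Proposition 3.** *There is a finite space of alarmist types in which player 1 has three types with different preference hierarchies. Two are Bayesians with mutually singular priors. The third holds all mixtures of these priors. Every game has a distribution-based equilibrium in which the three behave identically.*

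The example is (1). It rests on an elementary identity. If $\phi$ is convex on $[0,1]$ and minimized at $c$, then

$$
\min_{p\in[\underline p,\overline p]}\phi(p)=\phi(\underline p\vee c)+\phi(\overline p\wedge c)-\phi(c). \tag{4}
$$

Hence, when types differ only in their interval for one event, distribution-based play reveals the law of each endpoint and nothing more. The common endpoint in (1) is inessential. A population with a positive continuous density on an open set of pairs $(\underline p,\overline p)$ shares these two laws with an infinite-dimensional family of other populations.

### 6.2 Games Needed for Separation

The last assertion of Theorem 4 has no action-based counterpart.

**Proposition 4.** *For every $r\ge2$, there is a finite space of alarmist types with two types whose preference hierarchies differ, but who behave identically in some action-based equilibrium of every game with fewer than $r$ actions per block.*

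Private labels are unnecessary for separating Bayesian types [7, 9]. They are necessary in Theorem 1.

**Proposition 5.** *There is a finite space of alarmist types with two types whose preference hierarchies differ, but who behave identically in some action-based equilibrium of every game with one label per player.*

Thus the direct analogue of the theorem in [7] fails for alarmists under both equilibrium notions. Private lotteries restore it for the action-based notion only.

## 7 Auctions and Implementation

Let an item's worth be $\theta\in\{0,1\}$. Each bidder has finitely many alarmist types, identified with intervals $[\underline p,\overline p]$. A type's priors give $\theta=1$ a probability in its interval. Under all of them, opponents' types are independent given $\theta$, with known laws $\lambda^\theta_m$.

**Corollary 1.** *Suppose specifications $\lambda$ and $\tilde\lambda$ give the same law to $\underline p$ and the same law to $\overline p$, for every bidder and every $\theta$. Then every sealed-bid auction with finitely many bids has a profile that is a distribution-based equilibrium under both specifications and yields the same joint law of bids given $\theta$.*

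Unless equilibrium selection is restricted, no variation in the auction rules can tell these specifications apart. By (1), they may differ in the share of Bayesian bidders and in the variance of $\overline p-\underline p$.

There is also a consequence for implementation. Attach an outcome in a finite set $X$ to each action profile of a game. A rule $g$, mapping type profiles to lotteries on $X$, is *virtually implementable* when for every $\varepsilon>0$ there is such a game whose distribution-based equilibria all yield rules within $\varepsilon$ of $g$.

**Corollary 2.** *On a finite type space with quasi-concave $s_t$, a virtually implementable rule satisfies $g(o\,|\,\cdot,t_{-n})\in V^{\mathrm d}_n$ for every $o\in X$, $n$, and $t_{-n}$.*

For the four types in (1), this requires $g([0,\frac12])+g([\frac12,1])=g([0,1])+g(\{\frac12\})$. A measurability condition of the kind in [1] would impose nothing on these types, since they are pairwise separated.

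## 8 Concluding Remarks

The choice between the two equilibrium notions determines which descriptions of a type have behavioral meaning. For monetary types, action-based play reveals the full preference hierarchy. For alarmists, distribution-based play reveals only the probabilities of meeting convex sets, order by order.

Our games are simultaneous, their random devices are objective, and players use expected utility for objective risk. We have not characterized what is revealed by games without labels, by sequential games, or by games with additional ambiguous devices. Preferences without translation invariance have been treated only on finite type spaces.

# Appendices

## A Proofs for Section 4

**Proof of Proposition 1.** We drop the superscript $\mathrm x$.

*Step 1: responses within the hierarchy.* Let $D^k$ be the set of profiles whose coordinates lie in the spaces $V^k_n$. The set $D^0$ is nonempty. If $\delta\in D^k$, then (2) puts all acts of player $n$ in $W^k_n$. By (S), $\delta$ has an $\eta$-response in $D^{k+1}$. Hence $D^k\cap\mathcal R_k(\eta)\ne\emptyset$ for all $k$ and $\eta>0$.

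For a profile in this intersection, every function $t\mapsto h\cdot\delta_n(t)$ lies in $V_n$. So elicitable functions lie in $V_n$, and populations that agree on $V_n$ are indistinguishable.

*Step 2: combining games.* Given two games, take the disjoint unions of their labels and actions. Let $u_n$ be inherited when all actions come from the same game, and let it be zero otherwise.

By (2), each action has the same act as in its own game under the restricted profile. Restriction therefore maps $\mathcal R_k(\eta)$ into the corresponding set of each component. Extend scores by zero, and take the larger $k$ and the smaller $\eta$. It follows that finitely many elicitable functions can be approximated in one game. In particular, elicitable functions form a closed linear space containing the constants.

*Step 3: eliciting the next order.* Suppose every member of every $V^k_m$ is elicitable. Fix $q\in Q_n(W^k_n)$ and $\varepsilon>0$, and choose $(M^l,h^l)_l$ and $\eta$ by (T). By Assumption 1, there is $\gamma>0$ such that moving each act by at most $\gamma$ changes every $J_t(\sigma,M^l)$ by at most $\eta/3$.

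Write each act in these menus as a finite sum $f=\sum_i g_i\prod_{m\ne n}v_{i,m}$, with $v_{i,m}\in V^k_m$. Use the empty sum for the zero act. By Step 2, there are one game, scores $h_{i,m}$, and $k_0,\eta_0$ such that each act

$$
\tilde f^\delta(\theta,t_{-n})=\sum_ig_i(\theta)\prod_{m\ne n}\big(h_{i,m}\cdot\delta_m(t_m)\big)
$$

is within $\gamma$ of its $f$ whenever $\delta\in\mathcal R_{k_0}(\eta_0)$.

Give player $n$ one new label for each menu $M^l$, with one action for each act in it. The action for $f$ has payoff $u_n=\sum_ig_i(\theta)\prod_{m\ne n}h_{i,m}(a_m)$. Other players get zero whenever $n$ uses a new action. All old values of the $u_m$ are kept. Old actions then keep their acts, and the new action for $f$ has the act $\tilde f^\delta$.

Put $\eta'=\min\{\eta_0,\eta/3\}$. A member of $\mathcal R_{k_0+1}(\eta')$ in the enlarged game responds to a profile whose restriction to the old labels lies in $\mathcal R_{k_0}(\eta_0)$. Its lotteries at the new labels are therefore $\eta$-optimal for the menus $M^l$. The vectors $h^l$ form a score that approximates $q$ within $\varepsilon$.

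By induction, (C1) holds. If $\mu,\nu$ disagree on $V_n$, choose $v\in V_n$ with $\int v\,d\mu=2$ and $\int v\,d\nu=-1$. Eliciting $v$ with $\varepsilon=1$ separates them. This proves (C2).

*Step 4: equilibria.* Let the type space be discrete. The set of profiles is convex, compact, and metrizable under pointwise convergence. Let $D$ be the closure of the convex set $\bigcup_kD^k$ in this topology.

If $\delta^j\to\delta$, the acts (2) converge boundedly and pointwise. So each $J_t$ is jointly continuous in the lottery and the profile. Given $\delta\in D$, take $\delta^j\to\delta$ in $\bigcup_kD^k$, and take $1/j$-responses to $\delta^j$ in that same set by Step 1. A limit point of these responses is a $0$-response to $\delta$ in $D$.

The correspondence of $0$-responses within $D$ thus has nonempty values and a closed graph. Its values are convex because $J_t$ is quasi-concave in $\sigma$. The Fan–Glicksberg theorem gives an equilibrium in $D$. If $\mu,\nu$ agree on $V_n$, the equality $\delta_n(\mu)=\delta_n(\nu)$ holds on $\bigcup_kD^k$ and extends to $D$ by dominated convergence. This proves (C3). ∎

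**Proof of Lemma 1.** Fix $t$ and put $\phi(c)=v^{\mathrm x}_{M\cup\{c\}}(t)$. If a lottery puts weight $\alpha$ on the constant act, changing that constant from $c$ to $c'$ changes its satisfaction by $\alpha(c'-c)$.

Let $\gamma=(b'-b)/L$ and $c_i=b+i\gamma$ for $0\le i\le L$. Let $\alpha_i$ be the weight on $c_i$ in an $\eta$-optimal lottery for $M\cup\{c_i\}$. Using each lottery at the neighboring constant gives

$$
\gamma\alpha_{i-1}-\eta\le\phi(c_i)-\phi(c_{i-1})\le\gamma\alpha_i+\eta .
$$

Summing over $i$ gives

$$
\Big|\phi(b')-\phi(b)-\gamma\sum_{i=1}^L\alpha_i\Big|\le\gamma+L\eta .
$$

Choose $L$ large and then $\eta$ small. Subtracting $c_i$ from all acts of a menu does not change its $\eta$-optimal lotteries, so the menus can be given the stated form.

If $R>0$ bounds the acts of $M$, monotonicity gives $\phi(R)=R$ and $\phi(-R)=v^{\mathrm x}_M(t)$. This proves the last assertion. ∎

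**Proof of Theorem 1.** We verify (S) and (T). For $\tau>0$, the logit lottery

$$
\sigma_a(t)=\frac{\exp(s_t(f_a)/\tau)}{\sum_{b\in A}\exp(s_t(f_b)/\tau)} \tag{5}
$$

maximizes $J^{\mathrm a}_t$ plus $\tau$ times entropy. It is therefore $\tau\log|A|$-optimal. Its coordinates belong to the preference language, which gives (S).

For (T), fix $f_1,\dots,f_r\in W$. The vectors $y=(s_t(f_j))_j$ lie in a compact cube. The action-based value of the menu $\{c_0,f_1-c_1,\dots,f_r-c_r\}$ is

$$
\max\{c_0,\ y_1-c_1,\dots,y_r-c_r\}.
$$

By Lemma 1, it suffices to show that these functions of $y$ span a dense subspace of the continuous functions on the cube.

Suppose a finite signed measure $w$ on the cube annihilates all of them. The right derivative in $c_0$ at zero gives $w\{y:y_j\le c_j\text{ for all }j\}=0$ for all $c_1,\dots,c_r$. Hence $w=0$, and density follows from the Hahn–Banach theorem. ∎

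**Proof of Theorem 2.** Lemma 1 gives (T). For (S), fix $M=(f_a)_{a\in A}$ in $W$. For $\xi\in\mathbb R^A$, let $G_t(\xi)$ be the value of the menu $(f_a+\xi_a)_a$, so that

$$
G_t(\xi)=\max_\sigma\big[J^{\mathrm d}_t(\sigma,M)+\sigma\cdot\xi\big].
$$

This function is convex and 1-Lipschitz in $\xi$. Every maximizer is a subgradient. So for almost every $\xi$, the gradient $\nabla G_t(\xi)$ exists and is the unique maximizer. If also $\xi\in[0,\eta]^A$, this maximizer is $\eta$-optimal for $M$.

Take a continuously differentiable probability density $\psi$ on $\mathbb R^A$ supported in $[0,\eta]^A$. Integrating by parts, define

$$
\sigma(t)=\int\nabla G_t(\xi)\,\psi(\xi)\,d\xi=-\int G_t(\xi)\,\nabla\psi(\xi)\,d\xi .
$$

The first integral is an $\eta$-optimal lottery, because $J^{\mathrm d}_t(\cdot,M)$ is concave. Riemann sums for the second converge uniformly in $t$, and their coordinates are linear combinations of values of menus in $W$. This gives (S). ∎

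## B Proofs for Section 5

**Proof of Lemma 2.** We use Hadwiger's sweeping argument. Replace each $K_i$ by $K_i\cap C$ and discard the empty sets. The hypothesis still holds, and we must show $\sum_iw_i=0$.

We use induction on $r$, the case $r=0$ being immediate. Let $[a_i,b_i]$ be the projection of $K_i$ on the first coordinate. The induction hypothesis, applied to the slices at height $c$, gives

$$
\sum_iw_i\mathbf 1[a_i\le c\le b_i]=0\qquad\text{for every }c .
$$

By dominated convergence, the right limit in $c$ gives $\sum_iw_i\mathbf 1[a_i\le c<b_i]=0$. Subtracting, we get $\sum_{i:\,b_i=c}w_i=0$. Now sum over the countably many values taken by the $b_i$. ∎

**Proof of Theorem 3.** Let $W$ be any linear space of acts containing the constants. Consider the condition

(a′) $\mu$ and $\nu$ agree on $v^{\mathrm d}_M$ for all menus $M$ in $W$.

We prove the equivalences with (a′) in place of (a) and $W$ in place of $W^{\mathrm d}_n$. By Theorem 2, (a′) is equivalent to (a) when $W=W^{\mathrm d}_n$.

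Let $f$ be a tuple from $W$, let $\ell_1,\dots,\ell_j$ be affine functions, and let $M=(\ell_i(f))_i$. This is a menu in $W$, and every menu in $W$ has this form. The minimax theorem gives

$$
v^{\mathrm d}_M(t)=\max_\sigma\min_{y\in K_t(f)}\sum_i\sigma_i\ell_i(y)=\min_{y\in K_t(f)}\max_i\ell_i(y). \tag{6}
$$

In particular, $v^{\mathrm d}_{M\cup\{c\}}=\max\{v^{\mathrm d}_M,c\}$. Taking right derivatives in $c$ shows that (a′) is equivalent to equality of the laws of every $v^{\mathrm d}_M$.

By (6), $v^{\mathrm d}_M(t)\le c$ exactly when $K_t(f)$ meets the polyhedron $\{y:\ell_i(y)\le c\text{ for all }i\}$. So (a′) is equivalent to (b) for polyhedra. Every closed convex set is the intersection of a decreasing sequence of polyhedra. A compact set meets that intersection exactly when it meets every member of the sequence. The events in (b) are therefore measurable, and (a′) is equivalent to (b).

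Condition (b) implies (c). Condition (a′) implies (d), by the equality of laws for menus with one act.

Now suppose $\mu-\nu$ is a sum of point masses with absolutely summable weights $w_t$. Condition (c) says $\sum_tw_t\mathbf 1_{K_t(f)}=0$, and Lemma 2 gives (b).

Finally, assume (d). Given $M=(f_a)_a$ in $W$ and a constant $c$, let

$$
U_t=\Big\{\text{lotteries }\sigma:\ s_t\Big(\sum_a\sigma_af_a\Big)\ge c\Big\}.
$$

These sets are compact and convex, and (d) gives $\sum_tw_t\mathbf 1_{U_t}=0$. The set $U_t$ is nonempty exactly when $v^{\mathrm d}_M(t)\ge c$. Lemma 2 now shows that the laws of $v^{\mathrm d}_M$ are equal. ∎

**Proof of Theorem 4.** Fix $W$. On a finite $T_n$, every vector that annihilates the constants is a multiple of a difference of two populations. So a linear space of functions containing the constants is determined by the pairs of populations that agree on it.

Agreement on language (a) is condition (c) of Theorem 3. Agreement on language (c) is condition (d) of that theorem, since the expectations of $\max\{s_t(f)-c,0\}$ for all $c$ determine the law of $s_t(f)$. By the preceding proof, these two languages and the value language have the same span once constants are included.

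By Lemma 2 and the identity $\mathbf 1_K+\mathbf 1_L=\mathbf 1_{K\cup L}+\mathbf 1_{K\cap L}$, the function $K\mapsto\mathbf 1[\min_K\max_i\ell_i\le c]$ is a valuation for every $c$. Hence $K\mapsto\min_K\max_i\ell_i$ is a valuation, and it is continuous. By (6), language (b) contains the value language.

Conversely, Groemer's extension theorem [15] states that, for a continuous valuation $\phi$, a finite relation $\sum_iw_i\mathbf 1_{K_i}=0$ among nonempty compact convex sets implies $\sum_iw_i\phi(K_i)=0$. So agreement on language (a) implies agreement on language (b). All four spans coincide, and induction in (3) proves the first assertion.

By Lemma 1 with $M=\{f\}$, $b=0$, and $b'>\|f\|$, the function $\max\{s_t(f),0\}$ is testable with menus $\{f-c,0\}$. Run Steps 2 and 3 of the proof of Proposition 1 with language (c), starting from an entry game with zero payoffs. Every game constructed is an entry game. ∎

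**Proof of Theorem 5.** We verify (S) and (T). Here $W$ is finite-dimensional.

(a) Order the actions of a menu, and let each type choose its first best action. There are finitely many types, so Assumption 1 gives a small $c>0$ with the following property. Action $a$ is chosen exactly when $f_a$ is optimal in

$$
\{f_b+c:b<a\}\cup\{f_b:b\ge a\}.
$$

This gives (S).

To test $q_{f,G}$, use the menu $G\cup\{f+c\}$ with $c>0$ small. The added act is uniquely best when $q_{f,G}(t)=1$, and it is strictly suboptimal otherwise. As $\eta\to0$, its weight in any $\eta$-optimal lottery tends to $q_{f,G}(t)$, uniformly in $t$. This gives (T).

(b) Let $B\subset W$ be a compact convex body with interior that is strictly convex and has a unique supporting half-space $H_g$ at each boundary point $g$. No interior point maximizes $s_t$ on $B$, because adding a small constant improves it. The maximizers form a convex subset of the boundary. So there is just one, which we call $g_t$. We claim that

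$$
\mathbf 1[g_t=g]=q_{g,H_g}(t)\qquad\text{for all }g\in\partial B. \tag{7}
$$

If $g$ is optimal in $H_g$, it is optimal in $B$. Conversely, suppose $g=g_t$ and some $g'\in H_g$ is strictly better. By continuity, we may take $g'$ in the interior of $H_g$. As the supporting half-space is unique, the segment from $g$ to $g'$ enters the interior of $B$. By quasi-concavity, its points are at least as good as $g$. This gives an interior maximizer, a contradiction.

For (S), take such bodies $B_j$ converging to $\operatorname{conv}M$ in the Hausdorff metric, with maximizers $g^j_t$. For each $g\in W$, fix a lottery $\psi(g)$ on $M$ whose mean is a point of $\operatorname{conv}M$ nearest to $g$. By (7), the coordinates of $t\mapsto\psi(g^j_t)$ lie in the span of the language. This span is closed. So a subsequence converges to a selection with coordinates in it, and by continuity that selection is optimal for $M$.

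For (T), fix $f$ and $H$, and let $B\subset H$ be a Euclidean ball tangent to $\partial H$ at $f$. By (7), $q_{f,H}(t)=\mathbf 1[g_t=f]$. Choose a continuous function $h$ on $\partial B$ with $h(g_t)=q_{f,H}(t)$ for all $t$. Let $M_j$ be a finite $1/j$-net of $\partial B$.

Fix $t$, and let $\sigma^j$ be any $1/j$-optimal lotteries for $M_j$, viewed as measures on $\partial B$. The mean of any weak limit point maximizes $s_t$ on $B$, so it equals $g_t$. Since $g_t$ is an extreme point, that limit is the point mass at $g_t$. Hence $\int h\,d\sigma^j\to q_{f,H}(t)$.

This holds for every choice of the $\sigma^j$ and for each of the finitely many types. So for large $j$, the menu $M_j$, the values of $h$, and $\eta=1/j$ give a test of any required accuracy. ∎

## C Proofs for Sections 6 and 7

**Proof of Proposition 2.** For variational types, $v^{\mathrm d}_M$ is the uniform limit of $v^{\mathrm a}_{M'}$ as $M'$ runs through finer finite nets of $\operatorname{conv}M$. Each $v^{\mathrm a}_{M'}$ belongs to the preference language.

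On a finite type space, $q_{f,H}=q_{f,G}$, where $G$ consists of $f$ and one strictly better act in $H$ for each type that has one.

In both cases the action-based language grows with $W$. Induction in (3) gives the inclusion. ∎

**Proof of Proposition 3.** Let $\Theta=\{0,1\}$. Player 1 has types $t^\mu,t^\nu,t^*$. Player 2 has the four types in (1), with the intervals referring to the event $\theta=1$. All four are sure that player 1 has type $t^\mu$.

Let $\rho^\mu$ and $\rho^\nu$ be the products of the uniform law on $\Theta$ with $\mu$ and $\nu$. These priors are mutually singular. Give player 1's types the prior sets $\{\rho^\mu\}$, $\{\rho^\nu\}$, and $\operatorname{conv}\{\rho^\mu,\rho^\nu\}$.

By (6) and (4), every value $v^{\mathrm d}_M$ of player 2 is a function of $\underline p$ plus a function of $\overline p$. Each endpoint has the same law under $\mu$ and $\nu$, so these populations agree on $V^{\mathrm d}_2$. Hence $\rho^\mu$ and $\rho^\nu$ agree on $W^{\mathrm d}_1$. Player 1's three types then have the same satisfaction function on $W^{\mathrm d}_1$, so they agree on $V^{\mathrm d}_1$. Theorem 2 and (C3) give the equilibrium.

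Player 2's types have distinct first-order preferences. So the indicator $f$ of the support of $\mu$ is an act in the space $W^1_1$ of the preference language. The pairs $(s_t(f),s_t(1-f))$ for player 1's types are $(1,0)$, $(0,1)$, and $(0,0)$. Their hierarchies differ. ∎

The next two proofs use logit equilibria [23]. On a finite type space, the map sending a profile to its responses (5) is continuous. It has a fixed point by Brouwer's theorem. Any limit point of these fixed points as $\tau\to0$ is an action-based equilibrium. It thus suffices to show that the two types behave identically in every logit equilibrium.

**Proof of Proposition 4.** Let $|\Theta|=3$, and place a regular $2r$-gon inside the simplex of priors on $\Theta$. Player 2 has types $b\in\{0,1\}^r$. The prior set of $b$ is the convex hull of all even vertices and of those odd vertices $2i-1$ with $b_i=1$.

Let $\mu$ and $\nu$ be uniform on the strings of even and odd parity. Player 1 has two Bayesian types, whose priors are the products of the uniform law on $\Theta$ with $\mu$ and $\nu$. Player 2 is always sure of the first of these. Player 2's prior sets are distinct, so player 1's types have different hierarchies.

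Fix a linear function on the simplex. The points of the polygon's circumcircle where it is strictly below its minimum over the even vertices form an arc, possibly empty, that contains no even vertex. This arc contains at most one odd vertex. So $s_b(f)$ depends on at most one bit of $b$.

With fewer than $r$ actions in a block, the lottery (5) depends on fewer than $r$ bits. Any such set of bits has the same law under $\mu$ and $\nu$. Hence $\delta_2(\mu)=\delta_2(\nu)$ in every logit equilibrium. By (2), player 1's types then evaluate each action equally and behave identically. ∎

**Proof of Proposition 5.** Let $\Theta=\{0,1\}$ and $T_1=\{t,t'\}$. Player 2 has sixteen types $[\underline p_i,\overline p_j]$, formed from four distinct lower endpoints below $1/2$ and four distinct upper endpoints above $1/2$. All are sure that player 1 has type $t$.

The satisfaction that player 2 gets from any given act depends on $i$ alone or on $j$ alone. Therefore, in a logit equilibrium of a game with one label per player, (2) and (5) show that every act of player 1 has the form

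$$
F(\theta,i,j)=\frac{\alpha_i(\theta)+\beta_j(\theta)}{X_i+Y_j},\qquad X_i+Y_j>0 .
$$

Let $C\subset\mathbb R^{32}$ be the set of all acts of this form. It is a semialgebraic set with 24 parameters. Semialgebraic maps and closures do not raise dimension, so $\overline C\ne\mathbb R^{32}$.

The set $C$ contains the constants and is invariant under scaling and under adding constants. So there is a Euclidean unit vector $g\notin\overline C$ whose coordinates sum to zero. Choose $\kappa\in(0,1)$ such that $\langle e,g\rangle\le\kappa$ for all unit vectors $e\in\overline C$.

Let $P_t$ be a ball of small radius $R$ in the simplex on these 32 states, centered at the uniform prior $\rho_0$. Let

$$
P_{t'}=\{\rho\in P_t:\langle\rho_0-\rho,g\rangle\le\kappa R\}.
$$

A nonconstant $F\in C$ attains its minimum on $P_t$ at $\rho_0-Re$, where $e\in C$ is $F$ centered and normalized. This point lies in $P_{t'}$. Thus $s_t=s_{t'}$ on $C$, and the two types behave identically in every logit equilibrium.

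However, $s_t(g)\ne s_{t'}(g)$. Player 2's types have distinct first-order preferences, so the hierarchies of $t$ and $t'$ differ at order two. ∎

**Proof of Corollary 1.** Let $U_n$ be the space of functions $\alpha(\underline p)+\beta(\overline p)$ on $T_n$. Under specification $\lambda$, the expectation of any act is an affine function of the probability of $\theta=1$. This affine function is the same for all types of the bidder. By (6) and (4), $V^{\mathrm d}_n\subseteq U_n$. So (C3) gives an equilibrium $\delta$ under $\lambda$ whose coordinates lie in the spaces $U_n$.

The hypothesis gives $\delta_m(\lambda^\theta_m)=\delta_m(\tilde\lambda^\theta_m)$ for all $m$ and $\theta$. By conditional independence, the joint law of bids given $\theta$ is the same under both specifications. Every type therefore evaluates every lottery over its own bids equally under both, and $\delta$ is also an equilibrium under $\tilde\lambda$. ∎

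**Proof of Corollary 2.** By Theorem 5(b) and (C3), each game has an equilibrium with coordinates in the spaces $V^{\mathrm d}_n$. For fixed $t_{-n}$, each outcome probability is a linear combination of player $n$'s coordinates. It thus lies in the closed space $V^{\mathrm d}_n$. Let $\varepsilon\to0$. ∎
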